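\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Gal}{\operatorname{Gal}}
\newcommand{\disc}{\operatorname{disc}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bV}{\mathbf{V}}

\title{Vanishing minors for eigenvectors of graphs\\ with primitive Galois group}
\author{Claude}
\date{Autonomous unpublished manuscript}

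\begin{document}
\maketitle

\begin{abstract}
Emmrich proved that the eigenvector matrix of a graph on $n$ vertices has no vanishing minor if the Galois group of the adjacency matrix contains $A_n$. Every nonzero signal then satisfies $\|f\|_0+\|\hat f\|_0\ge n+1$. We determine how much of this survives when the group is only primitive. In that case the minors of sizes $1,2,n-2,n-1$ are nonzero and $\|f\|_0+\|\hat f\|_0\ge 2\sqrt n$. We construct infinitely many simple graphs whose adjacency matrix has primitive Galois group, which have vanishing minors of every size from $3$ to $n-3$, and which carry a nonzero signal with $\|f\|_0+\|\hat f\|_0\le n^{1/2+o(1)}$. For a $2$-homogeneous group the sum always exceeds $n^{2/3}$. All results are unconditional.
\end{abstract}

\section{Introduction}

By a theorem of Chebotar\"ev, the Fourier matrix of prime order has no singular square submatrix. This is equivalent to an additive uncertainty principle, see \cite{Tao,GGI}. Emmrich found an analogue for eigenvectors. Let $\bM\in\Q^{n\times n}$ be symmetric with characteristic polynomial $\varphi_\bM$, and let $\bU$ be an orthogonal matrix whose columns are eigenvectors of $\bM$. For a signal $f\in\R^n$ put $\hat f=\bU^Tf$, and let $\|f\|_0$ be the number of nonzero entries of $f$.

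\begin{theorem}[\cite{Emmrich}]\label{thm:emmrich}
If $\Gal(\varphi_\bM)\ge A_n$ and $n\ge3$, then no minor of $\bU$ vanishes, and $\|f\|_0+\|\hat f\|_0\ge n+1$ for all $f\neq0$.
\end{theorem}

The main application is to graphs. Two small graphs in \cite{Emmrich}, one for the adjacency matrix and one for the Laplacian, show that a transitive Galois group is not enough. In both of them the group is imprimitive. Since adjacency matrices are very special rational matrices, one could hope that for graphs primitivity implies the conclusion of Theorem \ref{thm:emmrich}, or at least a substantial part of it. We show that it does not. We first record what weaker hypotheses do give.

\begin{theorem}\label{thm:positive}
Let $\bM\in\Q^{n\times n}$ be symmetric with $\varphi_\bM$ irreducible, let $n\geq 3$ and let $f\ne0$.
\begin{enumerate}
\item We have $\|f\|_0\|\hat f\|_0\ge n$, and hence $\|f\|_0+\|\hat f\|_0\ge2\sqrt n$.
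\item If $\Gal(\varphi_\bM)$ is primitive, all minors of $\bU$ of sizes $1,2,n-2,n-1$ are nonzero.
\item If $\Gal(\varphi_\bM)$ is $2$-homogeneous, then $\|f\|_0\,(n+\|\hat f\|_0^2)\ge n^2$, and hence $\|f\|_0+\|\hat f\|_0>n^{2/3}$.
\end{enumerate}
\end{theorem}

Our main result is the following construction. From now on the characteristic polynomial, the Galois group and the eigenvector matrix of a graph are those of its adjacency matrix.

\begin{theorem}\label{thm:main}
There are infinitely many integers $k$ with the following property. For every odd $r$ with $3\le r<k/2$ there is a connected simple graph on $n=\binom kr$ vertices, of maximum degree at most $3^r$, such that:
\begin{enumerate}
\item its characteristic polynomial is irreducible and has primitive Galois group;
\item its eigenvector matrix has a vanishing minor of size $m$ for every $3\le m\le n-3$;
\item for every $0\le i\le r$ it carries a signal $f_i$ with
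\[
\|f_i\|_0=\binom{k-r+i}{i},\qquad \|\hat f_i\|_0=\binom{k-i}{r-i},\qquad \|f_i\|_0\|\hat f_i\|_0\le\binom ri\, n .
\]
\end{enumerate}
\end{theorem}

Thus no size below $n$ can be added to the list in Theorem \ref{thm:positive}(2), even for graphs of maximum degree at most $27$. If we let $r$ grow, a single graph attains the bound of Theorem \ref{thm:positive}(1) at all scales, up to a factor $n^{o(1)}$.

\begin{corollary}\label{cor:main}
For infinitely many $n$ there is a simple graph on $n$ vertices, with irreducible characteristic polynomial and primitive Galois group, such that for every real $s\in[1,n]$ some signal $f\ne0$ satisfies
\[
\|f\|_0\le s\qquad\text{and}\qquad\|\hat f\|_0\le \frac ns\, e^{2\sqrt{\log n}} .
\]
In particular, for these graphs
\[
2\sqrt n\ \le\ \min_{f\ne0}\big(\|f\|_0+\|\hat f\|_0\big)\ \le\ 2\sqrt n\, e^{\sqrt{\log n}} .
\]
\end{corollary}

So primitivity gives the same exponent $1/2$ as irreducibility. By Theorem \ref{thm:positive}(3), ``primitive'' cannot be replaced by ``$2$-homogeneous'' in the corollary.

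The construction has two steps. The $r$-th compound of a $k\times k$ matrix with Galois group $A_k$ or $S_k$ has a primitive Galois group for $r<k/2$, but in general it has negative entries and a nonzero diagonal. We observe that for an odd cycle with leaves attached, and for odd $r$ below the length of the cycle, the compound is again the adjacency matrix of a simple graph. Most of the work then goes into finding graphs of this restricted shape that satisfy the hypothesis of Theorem \ref{thm:emmrich}.

For $N\geq4$ let $T_N$ be the cycle $c_1,\dots,c_{N+5}$ with one leaf attached to each vertex other than $c_1,c_2,c_3,c_4,c_7,c_8$. It has $k=2N+4$ vertices. We call $N$ \emph{admissible} if it is a power of $2$ and $N-2$ is divisible by $\omega=11^2\cdot665\cdot333$ and by every odd prime below $62$. By Euler's theorem there are infinitely many admissible $N$.

\begin{theorem}\label{thm:cycle}
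For every sufficiently large admissible $N$, the characteristic polynomial of $T_N$ is irreducible and its Galois group contains $A_{2N+4}$.
\end{theorem}

Assuming the extended Riemann hypothesis, large Galois groups were obtained for random matrices by Eberhard \cite{Eberhard} and for random tridiagonal matrices by Bary-Soroker, Garzoni and Sodin \cite{BGS}. Under the same assumption Ferber, Jain, Sah and Sawhney \cite{FJSS} proved irreducibility for random symmetric matrices. Emmrich and Kunis \cite{EK} gave real versions of Chebotar\"ev's theorem in which the Galois group is cyclic. We know of no earlier example of a simple graph with primitive Galois group and a vanishing minor.

Several of our tools are classical. The product inequality for the Fourier matrix is due to Donoho and Stark \cite{DS}. Theorem \ref{thm:positive}(1) is a Galois analogue of its extension to permutation modules by Goldstein, Guralnick and Isaacs \cite{GGI}, who also gain a constant factor for primitive groups. Part (3) is an application of the rank bound of Dvir, Saraf and Wigderson \cite{DSW}. The absence of signs for an odd number of particles on a circle goes back to Karlin and McGregor \cite{KM}, and the sign problem for additive exterior powers of graphs is studied in \cite{MRTZ}. The use of small inertia groups together with Minkowski's bound follows the treatment of trinomials by Osada \cite{Osada}.

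\textbf{Outline.} Section 2 fixes notation and states the results we quote. Theorem \ref{thm:positive} is proved in Section 3, Theorem \ref{thm:cycle} in Section 4 and Theorem \ref{thm:main} in Section 5. Section 6 contains the proof of Corollary \ref{cor:main}, an application to sampling and two examples.

\section{Background}

We view the Galois group of a separable polynomial as a permutation group on the roots. A transitive group is \emph{primitive} if it preserves no partition other than the two trivial ones. It is \emph{$2$-homogeneous} if it is transitive on unordered pairs. For an irreducible polynomial of degree $k$ with a root $\lambda$, the invariant partitions into blocks of size $a$ correspond to the subfields of $\Q(\lambda)$ of degree $k/a$. We use the following two results.

\begin{theorem}[Jordan, see {\cite[Section 3.3]{DM}}]\label{thm:jordan}
For every $c$ there is a $k_0$ such that a primitive group of degree $k\ge k_0$ contains $A_k$ whenever it has a nonidentity element moving at most $c$ points.
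\end{theorem}

\begin{theorem}[\cite{DSW}]\label{thm:dsw}
Suppose that a complex matrix with $n$ columns has at most $q$ nonzero entries in each row and at least $\kappa>0$ in each column, and that the supports of any two columns share at most $\tau$ rows. Then its rank is at least $n/(1+\tau(q-1)/\kappa)$.
\end{theorem}

The submatrix of $\bU$ with row set $W$ and column set $S$ is denoted by $\bU_{W,S}$. For orthogonal $\bU$, Jacobi's identity gives
\begin{equation}\label{eq:jacobi}
|\det\bU_{W,S}|=|\det\bU_{[n]\setminus W,[n]\setminus S}| .
\end{equation}

The \emph{$r$-th compound} $C_r(\bA)$ of a $k\times k$ matrix $\bA$ has rows and columns indexed by $\binom{[k]}r$ and entries $\det\bA_{X,Y}$. For vectors $v_1,\dots,v_k$ and $Y=\{y_1<\dots<y_r\}$ we write $v_Y=v_{y_1}\wedge\dots\wedge v_{y_r}$. Then $C_r(\bA)$ is the matrix of the map induced by $\bA$ on $\bigwedge^r\R^k$ in the standard basis $(e_X)$. It is multiplicative in $\bA$ and commutes with transposition.

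Suppose $\bA$ is symmetric with eigenvalues $\lambda_j$ and orthogonal eigenvector matrix $\bV=(v_1,\dots,v_k)$. Then $C_r(\bA)$ is symmetric with orthogonal eigenvector matrix $C_r(\bV)$, whose column $v_Y$ has the eigenvalue $\lambda_Y=\prod_{j\in Y}\lambda_j$.

\section{Minors and smaller Galois groups}

\begin{proof}[Proof of Theorem \ref{thm:positive}]
Let $\mathbb L\subset\R$ be the splitting field and $\Gamma$ the Galois group. As in \cite{Emmrich}, we let $\Gamma$ act on the eigenvectors. Choose an eigenvector $u_1\in\Q(\lambda_1)^n$ for $\lambda_1$, and let $u_1,\dots,u_n$ be its conjugates, so that $\sigma(u_j)=u_{\sigma(j)}$ for $\sigma\in\Gamma$. These are nonzero multiples of the columns of $\bU$.

Let $W=\supp f$ and $S=\supp\hat f$. The conditions $\supp h\subseteq W$ and $\langle u_j,h\rangle=0$ for $j\notin S$ form a linear system over $\mathbb L$. It has the nonzero solution $f$, so it has a nonzero solution $h\in\mathbb L^n$. Put $S_0=\supp\hat h$ and $q=|S_0|$, so that $1\le q\le\|\hat f\|_0$.

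Let $\bB$ be the matrix whose rows are the transforms of the vectors $\sigma(h)$, $\sigma\in\Gamma$. The row belonging to $\sigma$ has support $\sigma(S_0)$. All $\sigma(h)$ are supported in $W$, so
\[
\operatorname{rank}\bB\le\|f\|_0 .
\]
By transitivity each column of $\bB$ has exactly $\kappa=|\Gamma|q/n$ nonzero entries.

(1) Choose $\operatorname{rank}\bB$ columns that span the column space. Each row of $\bB$ is nonzero, so it has a nonzero entry in one of these columns. Hence $\kappa\cdot\operatorname{rank}\bB\ge|\Gamma|$, which gives $\|f\|_0\|\hat f\|_0\geq n$.

(2) Applying (1) to the standard basis vectors shows that $\bU$ has no zero entry. Fix two distinct rows $w,w'$. The partition of $[n]$ by the values of $u_j(w)/u_j(w')$ is $\Gamma$-invariant. It has more than one class, because the two rows are independent. By primitivity the $n$ values are distinct, so all minors of size $2$ in these rows are nonzero. The sizes $n-1$ and $n-2$ follow from \eqref{eq:jacobi}.

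(3) The supports of any two columns of $\bB$ share $\tau=\kappa(q-1)/(n-1)$ rows. Theorem \ref{thm:dsw} gives
\[
\|f\|_0\ge\frac{n}{1+(q-1)^2/(n-1)}\ge\frac{n^2}{n+q^2}\ge\frac{n^2}{n+\|\hat f\|_0^2}.
\]
If $\|f\|_0+\|\hat f\|_0\le n^{2/3}$, then $\|f\|_0(n+\|\hat f\|_0^2)\le n^{5/3}+\frac4{27}n^2<n^2$, a contradiction.
\end{proof}

\section{Cycles with leaves and their Galois groups}

In this section $N$ is admissible, $k=2N+4$, and $\varphi$ is the characteristic polynomial of $T_N$. Put $y=x-x^{-1}$ and
\[
\bP=\begin{pmatrix}x&-1\\1&0\end{pmatrix},\qquad
\bH=\begin{pmatrix}y&-1\\1&0\end{pmatrix},\qquad
t_j=\operatorname{tr}\big(\bP^4\bH^2\bP^2\bH^{j-3}\big)\in\Z[x,x^{-1}] .
\]
For the adjacency matrix $\mathbf C$ of a cycle of length $g$ there is the standard formula
\[
\det(\operatorname{diag}(d_1,\dots,d_g)-\mathbf C)=\operatorname{tr}\prod_{i=1}^g\begin{pmatrix}d_i&-1\\1&0\end{pmatrix}-2 .
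\]
Eliminating a leaf contributes a factor $x$ and changes the diagonal entry of its neighbour from $x$ to $y$. There are $N-1$ leaves, so
\begin{equation}\label{eq:phi}
\varphi=x^{N-1}(t_N-2).
\end{equation}
The Cayley--Hamilton theorem gives $t_{j+1}=yt_j-t_{j-1}$, and multiplying out gives
\begin{align*}
t_0&=2x^3-10x+10x^{-1}-2x^{-3},\\
t_1&=x^6-7x^4+13x^2-7+2x^{-2},\\
t_2&=x^7-8x^5+18x^3-10x-x^{-1}.
\end{align*}
It follows that $t_j$ has leading term $x^{j+5}$ for $j\ge1$, and that $t_j$ is an odd function of $x$ for even $j$. Deleting the leaves and their neighbours from $T_N$ leaves two paths with $4$ and $2$ vertices. Expanding the determinant along the leaves therefore shows that $\varphi(0)=\pm1$.

We study $\varphi$ modulo $2$, modulo an arbitrary odd prime, and modulo $11$.

\begin{lemma}\label{lem:two}
The polynomial $\varphi$ is irreducible, and $\disc\varphi$ is $2^k$ times an odd number.
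\end{lemma}

\begin{proof}
Define $p_0=0$, $p_1=1$ and $p_{j+1}=yp_j-p_{j-1}$. Substituting $y=\zeta+\zeta^{-1}$ gives $p_j=(\zeta^j-\zeta^{-j})/(\zeta-\zeta^{-1})$. As $N$ is a power of $2$, this shows $p_N\equiv y^{N-1}\pmod2$. Modulo $2$ we have $t_0\equiv0$ and $t_1\equiv(x+1)^6$. Hence $t_N\equiv p_Nt_1$ and
\[
\varphi\equiv(xy)^{N-1}(x+1)^6\equiv(x+1)^k\pmod 2 .
\]
At $x=1$ we have $y=0$ and $t_0=0$, so $t_N=0$ and $\varphi(1)=-2$. Thus $\varphi(x+1)$ is an Eisenstein polynomial.

Write $\varphi=\mu(x^2)-2x^{N-1}$ with $\mu\in\Z[u]$. Then $\mu\equiv(u+1)^{N+2}$ and so $\mu'\equiv0$ modulo $2$. Therefore
\[
\varphi'/2=x\mu'(x^2)-(N-1)x^{N-2}\equiv x^{N-2}\pmod2 .
\]
This is coprime to $\varphi$ modulo $2$, so the resultant of $\varphi$ and $\varphi'/2$ is odd.
\end{proof}

The next lemma bounds the number of multiple roots by differentiating, as in the proof of the Mason--Stothers theorem.

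\begin{lemma}\label{lem:odd}
Let $p$ be an odd prime. Every element of an inertia group above $p$ in $\Gal(\varphi)$ moves at most $124$ roots.
\end{lemma}

\begin{proof}
Consider the following elements of $\Z[x,x^{-1}]$, with derivatives taken in $x$:
\begin{gather*}
\Delta=y^2-4,\qquad R=t_1^2-yt_0t_1+t_0^2,\qquad D=R'\Delta-R\Delta',\\
z_j=2t_{j+1}-yt_j,\qquad E_j=\Delta(t_jz_j'-t_j'z_j)-yy't_jz_j .
\end{gather*}
Let $\zeta+\zeta^{-1}=y$ and $\delta=\zeta-\zeta^{-1}$. Then $\delta^2=\Delta$, $\delta\delta'=yy'$ and $\zeta'/\zeta=y'/\delta$. By the recurrence, $t_j=a\zeta^j+b\zeta^{-j}$ for some $a,b\in\Q(x,\zeta)$ independent of $j$. It follows that $z_j=\delta(a\zeta^j-b\zeta^{-j})$ and $R=-\Delta ab$. Substituting gives
\begin{equation}\label{eq:pell}
z_j^2=\Delta t_j^2+4R,\qquad E_j=2\delta^3(a'b-ab')+4j\Delta ab\,y'=E_0-4jy'R .
\end{equation}
Write $t,z,E$ for $t_N,z_N,E_N$. Using the first identity and its derivative to eliminate $z^2$ and $zz'$, we obtain
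\begin{equation}\label{eq:ode}
zE=2Dt-4R\Delta t' .
\end{equation}
Squaring gives $(\Delta t^2+4R)E^2=(2Dt-4R\Delta t')^2$. Put
\[
\Psi=(\Delta+R)E^2-4D^2 .
\]
Then $4\Psi$ lies in the ideal $(t-2,t')$ of $\Z[x,x^{-1}]$. By \eqref{eq:phi} this ideal equals $(\varphi,\varphi')$.

The leading terms of $t,z,R,\Delta,D$ are $x^{N+5},x^{N+6},x^{12},x^2,10x^{13}$. By \eqref{eq:ode} the leading term of $E$ is $(20-4(N+5))x^{12}=-4Nx^{12}$. So the leading term of $\Psi$ is $16N^2x^{36}$. It does not vanish modulo $p$, because $N$ is a power of $2$. The exponents occurring in $R$, $D$ and $E_0$ are at least $-6$, $-9$ and $-10$ respectively. By \eqref{eq:pell}, those in $E$ are also at least $-10$. Hence $x^{26}\Psi$ reduces modulo $p$ to a polynomial of degree exactly $62$. Since $\varphi(0)=\pm1$, the greatest common divisor of $\varphi$ and $\varphi'$ in $\F_p[x]$ divides this polynomial.

A root of multiplicity $e\ge2$ modulo $p$ contributes at least $e-1\ge e/2$ to the degree of the greatest common divisor. The multiple roots therefore have total multiplicity at most $124$. An element of the inertia group of a prime $\mathfrak p\mid p$ preserves the residue of every root modulo $\mathfrak p$, so it fixes each root whose residue is simple.
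\end{proof}

\begin{lemma}\label{lem:eleven}
Over $\Q_{11}$ the polynomial $\varphi$ has exactly one linear factor and no irreducible cubic factor.
\end{lemma}

\begin{proof}
Let $q=11^3$. In $\F_{11}[x]$ we have the factorization into irreducibles
\[
x(t_2-2)=x^8-8x^6+18x^4-10x^2-2x-1=(x-3)(x^2+x+4)(x^5+2x^4+6x^3+3x+1).
\]
(The quadratic has the nonsquare discriminant $7$, and the Euclidean algorithm shows that the quintic is coprime to $x^{121}-x$.) Since $t_2$ is odd, the zeros of $t_2^2-4$ in $\F_q^\times$ are exactly $\pm3$, and both are simple.

Fix $\xi\in\F_q^\times$ and evaluate $\bH$ at $x=\xi+\varepsilon$ in the ring $\Lambda=\F_q[\varepsilon]/(\varepsilon^2)$. The order of an element of $\mathrm{SL}_2(\F_q)$ divides one of $q-1=2\cdot665$, $q+1=4\cdot333$ and $22$. The kernel of $\mathrm{SL}_2(\Lambda)\to\mathrm{SL}_2(\F_q)$ has exponent $11$. Hence $\bH^{4\omega}=\mathbf I$. By the Cayley--Hamilton theorem the only square roots of $\mathbf I$ in $\mathrm{SL}_2(\Lambda)$ are $\pm\mathbf I$. As $2\omega$ divides $N-2$, we get $\bH^{N-2}=\pm\mathbf I$ and
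\[
t_N(\xi+\varepsilon)^2=t_2(\xi+\varepsilon)^2 .
\]
So the zeros of $t_N^2-4$ in $\F_q^\times$ are also $\pm3$, and both are simple. Since $t_N$ is odd, exactly one of them is a zero of $t_N-2$. Thus $\varphi$ has exactly one root in $\F_q$, counted with multiplicity, and this root lies in $\F_{11}$.

By Hensel's lemma this root lifts to $\Z_{11}$. Also by Hensel's lemma, an irreducible factor over $\Q_{11}$ of degree $1$ or $3$ reduces to a power of an irreducible polynomial, so its reduction has all its roots in $\F_q$. There can therefore be no further factor of these degrees.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cycle}]
By Lemma \ref{lem:two} the group $\Gamma=\Gal(\varphi)$ is transitive. Consider an invariant partition into blocks of size $a<k$, where $a=1$ is allowed. Let $F\subseteq\Q(\lambda)$ be the corresponding field. It is totally real of degree $d=k/a\ge2$. Since $(\disc F)^a$ divides $\disc\varphi$, Lemma \ref{lem:two} shows that the power of $2$ in $\disc F$ is at most $2^d$.

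On the other hand $\disc F>2^d$. For $d=2$ this holds because $\disc F\geq5$. For $d\ge3$ Minkowski's bound gives $\disc F\ge(d^d/d!)^2\ge4^{d-1}>2^d$. So some odd prime ramifies in $F$, and an element of an inertia group above it permutes the blocks nontrivially. This element moves at least $2a$ roots, and hence $a\le62$ by Lemma \ref{lem:odd}. The case $a=1$ shows that $\Gamma$ has a nonidentity element moving at most $124$ roots.

As $N$ is admissible, $k\equiv4\pmod8$, and $k\equiv8$ modulo every odd prime below $62$. Since $a$ divides $k$, we get $a\in\{1,2,4\}$. By Lemma \ref{lem:eleven} a decomposition group above $11$ has exactly one fixed root and no orbit of length $3$. The block containing the fixed root is a union of orbits of this group, so its size is neither $2$ nor $4$. Thus $a=1$, the group $\Gamma$ is primitive, and Theorem \ref{thm:jordan} completes the proof.
\end{proof}

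\section{Compound graphs}

Let $T$ be a graph. A \emph{move} from a vertex set $X$ to a vertex set $Y$ is a bijection $\beta\colon X\to Y$ such that $\beta(w)$ is adjacent to $w$ for every $w\in X$. Let $T^{[r]}$ be the graph on the $r$-element vertex sets of $T$ in which $X$ and $Y$ are adjacent if there is a move from $X$ to $Y$.

\begin{lemma}\label{lem:sign}
Let $T$ be a cycle of odd length $g$ with at most one leaf attached to each vertex, and let $r<g$ be odd. Then $T^{[r]}$ is a simple graph of maximum degree at most $3^r$. For a suitable ordering of the vertices of $T$, its adjacency matrix is $C_r(\bA)$, where $\bA$ is the adjacency matrix of $T$.
\end{lemma}

\begin{proof}
We place the vertices of $T$ at distinct positions in $\Z/2g\Z$. The cycle vertex $c_i$ gets the even residue congruent to $i$ modulo $g$. Its leaf, if there is one, gets the odd residue congruent to $i$ modulo $g$. Order the vertices by their positions in $\{0,\dots,2g-1\}$. A step along an edge changes the position by $g+\eta$ with $\eta\in\{-1,0,1\}$, and $\eta=0$ if the step starts at an odd position.

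Let $\beta\colon X\to Y$ be a move between $r$-sets, and let $\tilde X,\tilde Y\subset\Z$ be the preimages of their sets of positions. Then $\beta$ lifts to a bijection $\tilde\beta\colon\tilde X\to\tilde Y$ given by $\tilde\beta(a)=a+g+\eta(a)$. For $a<b$ in $\tilde X$ we have $\tilde\beta(a)\le\tilde\beta(b)$. This is clear if $b-a\ge2$, and for $b-a=1$ it holds because one of $a,b$ is odd. So $\tilde\beta$ is an increasing bijection. With respect to the orderings of $X$ and $Y$, the move $\beta$ is therefore a power of an $r$-cycle. As $r$ is odd, its sign is $+1$. Hence $\det\bA_{X,Y}$ is the number of moves from $X$ to $Y$.

Two different moves from $X$ to $Y$ would give a cycle of length at most $2r$ in the bipartite double cover of $T$. This cover is a cycle of length $2g>2r$ with leaves attached, so there is at most one move. A move from $X$ to itself would be a permutation with a cycle of odd length at most $r$, and $T$ has no loop and no such cycle. Finally, at most $3^r$ moves start at a given set.
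\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $T=T_N$ be as in Theorem \ref{thm:cycle} and let $k=2N+4$. The cycle has odd length $N+5>k/2>r$. By Lemma \ref{lem:sign} the simple graph $T^{[r]}$ has adjacency matrix $C_r(\bA)$. Its eigenvector matrix is $\bU=C_r(\bV)$, where $\bV=(v_1,\dots,v_k)$ is that of $T$. By Theorem \ref{thm:emmrich} all minors of $\bV$ are nonzero.

(1) We recall why $A_k$ acts primitively on $\binom{[k]}r$. Suppose that an invariant equivalence relation identifies two sets meeting in $j<r$ points. It then identifies all such pairs. Let $X,X'$ differ by the exchange of one element. Since $k>2r$, there is an $r$-set with $j$ points in $X\cap X'$ and $r-j$ points outside $X\cup X'$. So $X$ and $X'$ are equivalent, and hence all $r$-sets are.

Equality of the eigenvalues $\lambda_Y$ is an invariant equivalence relation. The $\lambda_Y$ are not all equal, because the $\lambda_j$ are distinct and nonzero. So they are pairwise distinct, and the Galois group permutes them primitively. In particular the characteristic polynomial of $T^{[r]}$ is irreducible, which also implies that the graph is connected.

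(3) Choose a set $I$ of $i$ columns and a set $J$ of $r-i$ rows of $\bV$, and put $f_i=e_J\wedge v_I$. In the two bases $(e_X)$ and $(v_Y)$ its coordinates are
\[
f_i(X)=\begin{cases}\pm\det\bV_{X\setminus J,\,I}&\text{if }J\subseteq X,\\0&\text{otherwise,}\end{cases}
\qquad
\hat f_i(Y)=\begin{cases}\pm\det\bV_{J,\,Y\setminus I}&\text{if }I\subseteq Y,\\0&\text{otherwise.}\end{cases}
\]
These minors are nonzero, which gives the stated support sizes. Their product is at most $\binom ki\binom{k-i}{r-i}=\binom ri n$.

(2) Suppose that a signal $f\neq0$ has at least $m$ zeros and $\|\hat f\|_0\le m$. Take a set $W$ of $m$ zeros of $f$ and an $m$-set $S\supseteq\supp\hat f$. Then $\bU_{W,S}$ annihilates the restriction of $\hat f$ to $S$, so a minor of size $m$ vanishes. By \eqref{eq:jacobi} it suffices to find such a signal for each $3\le m\le n/2$.

The signal $f_{r-1}$ has $\|\hat f_{r-1}\|_0=k-r+1$ and $\|f_{r-1}\|_0=rn/k<n/2$. This covers the range $k-r+1\le m\le n/2$.

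For the remaining sizes choose a set $J$ of $r-1$ rows of $\bV$, and column sets $I\subset K$ with $|I|=r-2$ and $|K|=r+1$. The span of the $v_j$ with $j\in K$ contains two independent vectors $a,b$ that vanish on $J$. Put
\[
f=a\wedge b\wedge v_I .
\]
The restrictions to $J$ of the $v_j$ with $j\in I$ are independent, so $f\ne0$. The transform $\hat f$ is supported on the three $r$-sets $Y$ with $I\subset Y\subset K$. If $X\supset J$, the restrictions of $a$ and $b$ to $X$ are supported on the single point of $X\setminus J$, so $f(X)=0$. There are $k-r+1$ such sets $X$. This covers the range $3\le m\le k-r+1$.
\end{proof}

\section{Consequences of vanishing minors and examples}

\begin{proof}[Proof of Corollary \ref{cor:main}]
In Theorem \ref{thm:main} take $k$ large, and let $r$ be the largest odd integer not exceeding $\log_2k$. Then $\log n\ge r\log(k/r)\ge(\log k)^2$, and so
\[
2^rk\le k^2\le e^{2\sqrt{\log n}} .
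\]
The numbers $s_i=\|f_i\|_0$ increase from $s_0=1$ to $s_r=n$, and $s_{i+1}/s_i\le k$. Given $s\in[1,n]$, take the largest $i$ with $s_i\le s$. Then $s_i\ge s/k$, and
\[
\|\hat f_i\|_0\le \frac{2^rn}{s_i}\le 2^rk\,\frac ns .
\]
The last claim follows by taking $s=\sqrt n\,e^{\sqrt{\log n}}$ and applying Theorem \ref{thm:positive}(1).
\end{proof}

One motivation in \cite{Emmrich} is sparse recovery. If no minor vanishes, a signal with at most $b$ nonzero Fourier coefficients is determined by its values at any $2b$ vertices. If the characteristic polynomial is only irreducible, Theorem \ref{thm:positive}(1) shows that any set of more than $n-n/(2b)$ vertices suffices. Primitivity hardly improves this. On the graphs of Corollary \ref{cor:main}, for every $b$ with $e^{2\sqrt{\log n}}\le b\le n$, some nonzero signal with at most $b$ nonzero Fourier coefficients vanishes at all but at most $e^{2\sqrt{\log n}}\,n/b$ vertices.

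We close with two examples. They show that the factor $n^{o(1)}$ can be avoided if we give up either primitivity or simple graphs.

\begin{example}
Take two graphs from Theorem \ref{thm:cycle}, with $k<k'$ vertices and eigenvalues $\lambda_i$ and $\mu_j$. By Goursat's lemma the Galois group of the compositum of their splitting fields contains $A_k\times A_{k'}$. Their Cartesian product has $n=kk'$ vertices and the eigenvalues $\lambda_i+\mu_j$. These are distinct: if $\lambda_i-\lambda_{i'}=\mu_{j'}-\mu_j$ with $i\ne i'$, an element of $A_k\times1$ exchanging $i$ and $i'$ gives a contradiction. So the characteristic polynomial is irreducible, with imprimitive Galois group. If $v$ is an eigenvector of the second graph, then $f=e_1\otimes v$ satisfies $\|f\|_0\|\hat f\|_0=k'k=n$. Thus equality can hold in the product bound of Theorem \ref{thm:positive}(1) with both supports large.
\end{example}

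\begin{example}
Let $\bA$ be the adjacency matrix of a graph from Theorem \ref{thm:cycle}. The matrix $C_2(\bA)$ is symmetric of order $n=\binom k2$ with entries in $\{0,\pm1\}$. The proofs of Theorem \ref{thm:main}(1) and (3) apply to it. So its Galois group is primitive, and
\[
\|f_1\|_0+\|\hat f_1\|_0=2(k-1)<2\sqrt{2n}.
\]
This is within a factor $\sqrt2$ of the lower bound.
\end{example}

We do not know whether a simple graph with primitive Galois group can achieve $O(\sqrt n)$, or whether the exponent $2/3$ in Theorem \ref{thm:positive}(3) is optimal. Our construction does not cover Laplacian matrices.

\begin{thebibliography}{99}

\bibitem{BGS} L.~Bary-Soroker, D.~Garzoni, and S.~Sodin. Irreducibility of the characteristic polynomials of random tridiagonal matrices. arXiv:2502.17218, 2025.

\bibitem{DM} J.~D. Dixon and B.~Mortimer. \emph{Permutation groups}. Graduate Texts in Mathematics 163. Springer, 1996.

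\bibitem{DS} D.~L. Donoho and P.~B. Stark. Uncertainty principles and signal recovery. \emph{SIAM J. Appl. Math.}, 49:906--931, 1989.

\bibitem{DSW} Z.~Dvir, S.~Saraf, and A.~Wigderson. Improved rank bounds for design matrices and a new proof of Kelly's theorem. \emph{Forum Math. Sigma}, 2:e4, 2014.

\bibitem{Eberhard} S.~Eberhard. The characteristic polynomial of a random matrix. \emph{Combinatorica}, 42:491--527, 2022.

\bibitem{Emmrich} T.~Emmrich. Chebotar\"ev's nonvanishing minors for eigenvectors of random matrices and graphs. arXiv:2304.12075, 2023. See also: Nonvanishing minors of eigenvector matrices and consequences. \emph{Spec. Matrices}, 12:20240020, 2024.

\bibitem{EK} T.~Emmrich and S.~Kunis. Real and finite field versions of Chebotar\"ev's theorem. arXiv:2506.02947, 2025.

\bibitem{FJSS} A.~Ferber, V.~Jain, A.~Sah, and M.~Sawhney. Random symmetric matrices: rank distribution and irreducibility of the characteristic polynomial. \emph{Math. Proc. Cambridge Philos. Soc.}, 174:233--246, 2023.

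\bibitem{GGI} D.~Goldstein, R.~M. Guralnick, and I.~M. Isaacs. Inequalities for finite group permutation modules. \emph{Trans. Amer. Math. Soc.}, 357:4017--4042, 2005.

\bibitem{KM} S.~Karlin and J.~McGregor. Coincidence probabilities. \emph{Pacific J. Math.}, 9:1141--1164, 1959.

\bibitem{MRTZ} D.~Mallory, A.~Raz, C.~Tamon, and T.~Zaslavsky. Which exterior powers are balanced? \emph{Electron. J. Combin.}, 20(2), 2013.

\bibitem{Osada} H.~Osada. The Galois groups of the polynomials $X^n+aX^l+b$. \emph{J. Number Theory}, 25:230--238, 1987.

\bibitem{Tao} T.~Tao. An uncertainty principle for cyclic groups of prime order. \emph{Math. Res. Lett.}, 12:121--127, 2005.

\end{thebibliography}

\end{document}
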